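# Racing Without a Best Configuration: Sharp Thresholds for Randomized Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

AC-Band races configurations of an algorithm against each other and looks for an $\epsilon$-best one: in every group of at most $k$ configurations, its share of wins should be within $\epsilon$ of the largest share. Its guarantee assumes that such configurations are plentiful and that success in a few groups carries over to all groups. We determine what can be guaranteed with neither assumption if the output may be a lottery over configurations. An $\epsilon$-best lottery always exists exactly when $\epsilon\ge\epsilon_k$, where $\epsilon_2=0$, $\epsilon_3=(3\sqrt6-2)/25$, $\epsilon_4=(10\sqrt2-2)/49$, and $\epsilon_k=1/4$ for all $k\ge5$. From $O(n\log n)$ winner-only races on $w$ cores, we learn a lottery over $n$ configurations that is $(\gamma_w+\eta)$-best in all groups of all sizes, for any fixed $w$ and $\eta>0$. The constant $\gamma_w=1/4+\Theta(w^{-2})$ is given by a Gauss or Lobatto quadrature rule, and improving on it takes $\Omega(n^2)$ races. Unless NP = RP, no polynomial-time method improves on $1/4$ for unbounded $k$, even given all runtimes and the promise that a nearly $0$-best configuration exists.

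## 1 Introduction

Algorithm configuration (AC) is the search for parameter settings under which a target algorithm performs well on a distribution of problem instances. A cheap way to compare settings is a race: start several of them on one instance and stop when the first finishes. AC-Band (Brandt et al. 2023), in the instantiation that its authors evaluate, scores configurations by how often they win such races. This score depends on who else is running. The goal is therefore an *$\epsilon$-best* configuration, whose share of wins is within $\epsilon$ of the top share in every group of size at most $k$.

This goal is demanding. No configuration need meet it for any $\epsilon<1$, and among $n$ configurations it involves about $n^{k-1}$ groups, few of which will ever be raced. Brandt et al. handle these two difficulties by assumption. Their (A2) says that a fixed proportion of the configurations is $\epsilon$-best. Their (A3) says that being $\epsilon$-best in some random groups probably means being $\epsilon$-best in all of them. A user can check neither.

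We ask for which $\epsilon$ the goal can be met with no assumptions of this kind. We allow one relaxation, which costs nothing at deployment: the output may be a *lottery*, from which one configuration is drawn for each new instance. For $k=2$ the minimax theorem gives $\epsilon=0$. For larger $k$ a rival can bring *spoilers*, which win precisely the instances on which that rival is weak. The lottery that is optimal for duels can then trail by $1/2$.

We find the exact existence threshold for every $k$. It stops growing at $k=5$, where it reaches $1/4$. We then give a configurator, Quad-Race, whose guarantee covers all groups at once after nearly linearly many races. Its guarantee is the best possible for its number of cores among configurators with a subquadratic budget. In this sense a third core lowers the achievable $\epsilon$ from $1/2$ to $0.2887$, while a fourth gains nothing. The optimal scoring rule for three cores is unexpected: it rewards winning three-way races and *penalizes* winning duels. Finally, $1/4$ is also the computational threshold, even on problems that contain an almost perfect configuration.

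## 2 Related Work

**Guarantees for AC.** Kleinberg, Leyton-Brown, and Lucier (2017) and Weisz et al. (2020) give guarantees for capped mean runtime, and Graham and Leyton-Brown (2025) for expected utility. These objectives give each configuration a single score, so existence is not an issue. Group-dependent scores enter AC through Brandt et al. (2022, 2023).

**Preference-based bandits.** A $0$-best configuration is a generalized Condorcet winner. Work on learning one assumes that it exists (Agarwal, Johnson, and Agarwal 2020; Haddenhorst, Bengs, and Hüllermeier 2021). Other multi-dueling work targets pairwise Condorcet or Borda winners (Akash, Gajane, and Singh 2026). For duels, Dudík et al. (2015) remove the existence assumption by learning a von Neumann winner, also called a maximal lottery (Fishburn 1984), through no-regret play. That is the case $k=w=2$ of our problem. We know of no earlier treatment of $k\ge3$.

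**Lotteries in social choice.** Reading instances as voters turns win shares into plurality scores. Stable lotteries (Cheng et al. 2020) set several draws against one rival, and Cai and Zheng (2026) learn them by self-play. We set one draw against several opponents. Our basic tool is the rank of a rival within a lottery, passed through an activation function $g$. It is due to Charikar et al. (2025). Indeed, the existence of a $1/4$-best lottery also follows from our Lemma 4.1(a) and the existence of $g$-stable lotteries (Cai et al. 2026, Theorem 4). The closest precedent for our optimality result under limited width is also in Cai et al. (2026): for metric distortion, stable 2-lotteries are optimal among rules that see only triples. Section 6 shows that for our objective no stable lottery matches the guarantee of Quad-Race on three cores.

**Techniques.** The duality between quadrature and one-sided polynomial approximation is classical (Bojanic and DeVore 1966). Moment matching is a standard route to statistical lower bounds (Cai and Low 2011). That small groups need not determine large ones is known from approximate inclusion–exclusion (Linial and Nisan 1990; Chierichetti et al. 2024). Hardness of exact plurality control by spoilers goes back to Bartholdi, Tovey, and Trick (1992). Our inapproximability result rests on Feldman et al. (2009, 2012).

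## 3 Problem Formulation

Let $\Theta$ be a set of $n\ge2$ configurations. Infinite spaces are treated in Corollary 5.3. Instances $i$ are drawn from an unknown distribution $\mathcal P$, and configuration $\theta$ has cost $c(i,\theta)$. We include random seeds and tie-breaking in $i$, so the costs on an instance are distinct. We write $\theta\prec_i\theta'$ if $c(i,\theta)<c(i,\theta')$. The costs of different configurations may depend on each other arbitrarily.

The *winner* of a group $G\subseteq\Theta$ is its member of least cost, and $S_{\theta|G}$ is the probability that this is $\theta$. Thus $S_{\theta|G}$ is the limit of the win-frequency statistic used by AC-Band.

**Configurators.** A configurator of *width* $w$ and *budget* $B$ adaptively chooses $B$ groups, each of size at most $w$. It races each group on a fresh instance and sees only the winner. It then outputs a lottery $p$, that is, a distribution on $\Theta$. AC-Band follows this protocol with $w=k$ and outputs a point mass.

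**$\epsilon$-best lotteries.** For a group $G$ and a *rival* $a\in G$, define

$$\Delta(p;a,G)=\mathbb E_{\theta\sim p}\big[S_{a|G\cup\{\theta\}}-S_{\theta|G\cup\{\theta\}}\big],\qquad \operatorname{gap}_k(p)=\max_{|G|\le k-1}\ \max_{a\in G}\ \Delta(p;a,G).$$

We call $p$ *$\epsilon$-best* for group size $k$ if $\operatorname{gap}_k(p)\le\epsilon$. We write $\operatorname{gap}_\infty$ when $|G|$ is unrestricted. For a point mass, which we identify with its configuration, this is exactly the definition of Brandt et al. (2023).

Some relaxation is necessary. If the cost order is a uniformly random cyclic shift of $1,\dots,n$, each configuration loses to its predecessor with probability $1-1/n$. Every point mass then has $\operatorname{gap}_2=1-2/n$.

## 4 The Quad-Race Algorithm

The algorithm replaces the constraints for all groups by one constraint for each rival. It then replaces that constraint by one which short races can estimate.

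**Ranks.** Let $V$ be uniform on $[0,1]$ and independent of $i\sim\mathcal P$. The *rank* of $a$ in $p$ is

$$U(p,a)=p(\{\theta:\theta\prec_i a\})+V\,p(a).$$

Put $\varphi(u)=\max\{1-2u,0\}$, so that $\int_0^1\varphi=1/4$. For $\theta_1,\dots,\theta_j\in\Theta$, the *credit* of $a$ is

$$Y(a;\theta_1,\dots,\theta_j)=\frac{\mathbf 1\{a\text{ wins }\{a,\theta_1,\dots,\theta_j\}\}}{1+|\{l:\theta_l=a\}|}.$$

**Lemma 4.1.** *For every lottery $p$:*

*(a) $\Delta(p;a,G)\le\mathbb E\,\varphi(U(p,a))$ for every group $G$ and every $a\in G$.*

*(b) If $a\sim p$, then $U(p,a)$ is uniform on $[0,1]$.*

*(c) If $\theta_1,\dots,\theta_j$ are independent draws from $p$, then $\mathbb E\,Y(a;\theta_1,\dots,\theta_j)=\mathbb E(1-U(p,a))^j$.*

**Quadrature.** By (c), races of width $w$ estimate the mean of any polynomial of degree less than $w$ in the rank. We therefore want such a polynomial that lies above $\varphi$ and has the least possible integral.

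Let $r=\lfloor(w-1)/2\rfloor$. If $r$ is odd, take the Gauss–Legendre rule on $[-1,1]$ with $r+1$ nodes. If $r$ is even, take the Gauss–Lobatto rule with $r+2$ nodes, which include $\pm1$. Either rule is symmetric, has positive weights, has no node at $0$, and is exact up to degree $2r+1\ge w-1$. Normalize it to a probability measure and transfer it to $[0,1]$ through $x=1-2u$. Call the result $\nu_w$, and set

$$\gamma_w=\mathbb E_{U\sim\nu_w}\varphi(U).$$

| $w$ | 2 | 3, 4 | 5, 6 | 7, 8 | 9, 10 |
|---|---|---|---|---|---|
| $\gamma_w$ | $\frac12$ | $\frac1{2\sqrt3}\approx0.2887$ | $\frac{1+\sqrt5}{12}\approx0.2697$ | $\approx0.2606$ | $\approx0.2572$ |

Let $H$ be the polynomial of degree at most $r$ that agrees with $\sqrt y$ at the squared nodes and has the same derivative at those in $(0,1)$. These are $r+1$ conditions in both cases. With $x=1-2u$, define

$$h_w(u)=\frac{x+H(x^2)}2=\sum_{j=0}^{w-1}\beta_j(1-u)^j,\qquad \Lambda_w=\sum_{j=1}^{w-1}|\beta_j|.$$

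**Lemma 4.2.** *We have $h_w\ge\varphi$ on $[0,1]$ and $\int_0^1h_w=\gamma_w$. No polynomial $h\ge\varphi$ of degree less than $w$ has a smaller integral. Moreover, $\Lambda_w\le w^26^w$ and $\gamma_w=1/4+\Theta(w^{-2})$.*

**Quad-Race.** A bandit algorithm searches for the most dangerous rival, and its own sampling distribution serves as the lottery under attack.

> **Algorithm 1: Quad-Race**
>
> **Input:** $\Theta$, width $w\ge2$, budget $B$, failure probability $\delta$.
>
> **Initialization:** start Exp3.P on the arms $\Theta$, with horizon $B$ and failure probability $\delta/2$.
>
> For $b=1,\dots,B$:
> 1. Let $p_b$ be the current distribution of Exp3.P, and draw its arm $a_b\sim p_b$.
> 2. Draw $j\in\{1,\dots,w-1\}$ with probability $|\beta_j|/\Lambda_w$.
> 3. Draw $\theta_1,\dots,\theta_j$ independently from $p_b$, and race $\{a_b,\theta_1,\dots,\theta_j\}$ on a fresh instance.
> 4. Give Exp3.P the gain $\frac12\big(1+\operatorname{sign}(\beta_j)\,Y(a_b;\theta_1,\dots,\theta_j)\big)$.
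>
> **Output:** $\bar p=\frac1B\sum_bp_b$.

For $w=3$ we get $\beta_2=\sqrt3$ and $\beta_1=1-\sqrt3<0$. The negative sign favors erratic rivals, which win three-way races nearly as often as they win duels. These are the rivals that spoilers help most.

## 5 Theoretical Guarantees

All proofs are in the appendices. We begin with existence.

**Theorem 5.1 (Existence).** *For $k\ge2$, let*

$$t_k=\max\Big\{\frac12,\ \frac1{\sqrt{2k}-1}\Big\},\qquad \epsilon_k=t_k(1-t_k).$$

*Every AC problem has a lottery $p$ with $\operatorname{gap}_k(p)\le\epsilon_k$. For every $0\le\epsilon<\epsilon_k$, some AC problem has no lottery with $\operatorname{gap}_k(p)\le\epsilon$.*

Thus $\epsilon_2=0$, $\epsilon_3\approx0.2139$, $\epsilon_4\approx0.2478$, and $\epsilon_k=1/4$ for $k\ge5$. With width $k$, one can come within $\eta$ of $\epsilon_k$ by estimating the shares in every group and solving a linear program. This takes $O(kn^k\eta^{-2}\log(n/\delta))$ races. Quad-Race needs far fewer when $n$ is large.

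**Theorem 5.2 (Sufficient budget).** *Let $\eta,\delta\in(0,1)$ and $B\ge169\,\Lambda_w^2\,\eta^{-2}\,n\ln(2n/\delta)$. On every AC problem, with probability at least $1-\delta$, Quad-Race returns $\bar p$ with*

$$\operatorname{gap}_\infty(\bar p)\le\gamma_w+\eta.$$

In an infinite configuration space, sampling can miss a tiny set of excellent rivals. That is the only exception that has to be made.

**Corollary 5.3 (Infinite spaces).** *Let $\Theta$ be any probability space from which we can sample, with $c$ jointly measurable, and let $\alpha\in(0,1)$. Put $D=(w-1)\lceil2\Lambda_w^2/\eta^2\rceil$. Choose $n>D$ with $n^D(1-\alpha)^{n-D}\le\delta$, sample $n$ configurations, and run Quad-Race on them with the budget above. With probability at least $1-2\delta$, there is a set $E\subseteq\Theta$ of measure at most $\alpha$ such that*

$$\Delta(\bar p;a,G)\le\gamma_w+3\eta\quad\text{for all finite }G\subseteq\Theta\text{ and all }a\in G\setminus E.$$

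For fixed $w$ and $\eta$, it suffices to take $n=O(\alpha^{-1}\log(2/(\alpha\delta)))$. The members of $G$ other than $a$ are unrestricted. This is a local-to-global statement of the kind that (A3) postulates.

The next theorem shows that the constant $\gamma_w$ is inherent in the protocol.

**Theorem 5.4 (Necessary budget).** *In each case below, every configurator of width $w$ and budget $B$ has an AC problem with $n$ configurations on which its output $p$ satisfies the stated inequality with probability at least $1/2$. In (a) and (b), $n$ is a multiple of 4.*

*(a) If $w\ge3$ and $B\le n^2/(16w^2)$, then $\operatorname{gap}_5(p)\ge\gamma_w-24/n$.*

*(b) There are absolute constants $c_0,\eta_0>0$ such that, if $\eta\le\eta_0$, $n\ge25/\eta$ and $B\le\min\{n^2/(16w^2),\,2^{c_0/\sqrt\eta}\,n\}$, then $\operatorname{gap}_5(p)>1/4+\eta$.*

*(c) For all $w\ge2$ and $\eta>0$ there is a $k$ such that, for all large $n$ and every $B$, $\operatorname{gap}_k(p)\ge\gamma_w-\eta$.*

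For AC-Band's own protocol, with fixed $w=k\ge5$, there are thus three regimes.

| Tolerance | Worst-case budget for an $\epsilon$-best lottery |
|---|---|
| $\epsilon>\gamma_k$ | $O(n\log n)$ |
| $1/4<\epsilon<\gamma_k$ | $\Omega(n^2)$ and $O(n^k\log n)$ |
| $\epsilon<1/4$ | no such lottery need exist |

Taking $w=\Theta(\eta^{-1/2})$ in Theorem 5.2 gives tolerance $1/4+\eta$ with budget $2^{O(1/\sqrt\eta)}\,n\log(n/\delta)$. Part (b) gives a lower bound of $2^{\Omega(1/\sqrt\eta)}\,n$ for large $n$, whatever the width.

One might hope to beat $1/4$ on problems that do contain a good configuration. This is computationally hard.

**Theorem 5.5 (Hardness).** *Fix $\eta\in(0,1/4)$. Suppose that a polynomial-time algorithm, given $\mathcal P$ as an explicit list of cost orders with their probabilities, returns a lottery with $\operatorname{gap}_\infty\le1/4-\eta$ whenever some single configuration has $\operatorname{gap}_\infty\le\eta$. Then $\mathrm{NP}=\mathrm{RP}$.*

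By Theorem 5.2, tolerance $1/4+\eta$ is attainable in randomized polynomial time with no promise.

## 6 Comparisons

We report no experiments. Two questions about the design can be answered analytically.

**Q1: Would a known lottery do as well?** A lottery is *$\ell$-stable* if no configuration has expected credit above $1/(\ell+1)$ against $\ell$ independent draws from it. The case $\ell=1$ is the von Neumann winner.

Take some configurations with independent uniform costs in $[0,1]$, and let $p$ be uniform on them. Add a rival $a$ and three spoilers, which together form $G$. With probability $q$, the rival has cost $1-v$. Otherwise one uniformly chosen spoiler has cost $-1$. All other costs in $G$ exceed $1$. Then $\Delta(p;a,G)=q(2v-1)$, and $p$ is $\ell$-stable provided that $qv^\ell$ and $(1-q)/3$ are at most $1/(\ell+1)$.

For $\ell=1$, $\ell=2$, $\ell=3$ and $\ell\ge4$, choose $(q,v)=(\frac12,1)$, $(\frac13,1)$, $(\frac{16}{27},\frac34)$ and $(1,\frac23)$, respectively. The resulting gaps are $\frac12,\frac13,\frac8{27},\frac13$. All of them exceed $\gamma_3$.

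**Q2: What does it cost never to reuse an instance?** Both the excess $\gamma_w-1/4$ and the exponential dependence on $\eta^{-1/2}$ come from learning only one winner per instance. If several duels may be run on the same instance with the same seeds, then $O(\eta^{-3}n\log(n/\delta))$ duels give $\operatorname{gap}_\infty\le1/4+\eta$ (Appendix C.4). On fresh instances, no number of duels improves on $1/2$, by Theorem 5.4(c).

## 7 Conclusion

For win shares, randomization replaces the existence and local-to-global assumptions of AC-Band, at a price that we have determined exactly. The price is $\epsilon_k$ for existence, and for $k\ge5$ it is $\gamma_k$ for learning on $k$ cores with a nearly linear budget.

Several questions remain. We do not know the exponent of the budget between $1/4$ and $\gamma_k$, the nearly linear threshold for $k\in\{3,4\}$, or whether the factor $\log n$ is needed. Our guarantees concern win shares and count races. They do not bound mean runtime or CPU time.

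## Appendix A: List of Symbols

| Symbol | Meaning |
|---|---|
| $n,\ B$ | number of configurations, number of races |
| $k,\ w$ | group size in the guarantee, group size in the races |
| $S_{\theta\mid G}$ | probability that $\theta$ wins $G$ |
| $\Delta(p;a,G)$ | lead of the rival $a\in G$ over a draw from $p$ that joins $G$ |
| $U(p,a),\ Y$ | rank and credit of $a$ |
| $\varphi,\ h_w$ | $\max\{1-2u,0\}$ and its best majorant of degree less than $w$ |
| $\beta_j,\ \Lambda_w$ | coefficients of $h_w$, and $\sum_{j\ge1}\lvert\beta_j\rvert$ |
| $\nu_w$ | quadrature measure on $[0,1]$ |
| $\epsilon_k,\ \gamma_w$ | existence threshold, learning threshold |

## Appendix B: Existence

### B.1 Proof of Lemma 4.1

Fix an instance $i$, and define

$$\chi(\theta,g)=\mathbf 1\{\theta\prec_ig\}+\tfrac12\mathbf 1\{\theta=g\},\qquad F(g)=\sum_\theta p(\theta)\chi(\theta,g).$$

Let $g$ be the winner of $G$, let $Z=\mathbf 1\{g=a\}$, and let $\Delta_i$ be the value of $\Delta(p;a,G)$ conditional on $i$.

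If $g=a$, then $\Delta_i=p(\{\theta:a\prec_i\theta\})-p(\{\theta:\theta\prec_ia\})=1-2F(a)$. If $g\ne a$, then $a$ cannot win, and $\theta$ wins whenever it equals or precedes $g$. In both cases,

$$\Delta_i\le Z-(1+Z)F(g).\tag{1}$$

In particular $\Delta_i\le\varphi(F(a))$. Since $F(a)=\mathbb E_VU(p,a)$ and $\varphi$ is convex, (a) follows.

For fixed $i$, the ranges of $U(p,a)$ over $a\in\Theta$ are intervals of lengths $p(a)$ that tile $[0,1]$. This gives (b).

For (c), attach independent uniform tie-breakers $V_l$ to the draws $\theta_l$. The credit is the probability, over the tie-breakers, that $(c(i,a),V)$ lexicographically precedes every $(c(i,\theta_l),V_l)$. Given only $i$ and $V$, these $j$ comparisons succeed independently, each with probability $1-U(p,a)$. ∎

### B.2 Proof of Theorem 5.1

Write $m=k-2$ and $q(t)=kt^2-(1+t)^2/2$. The positive root of $q$ is $1/(\sqrt{2k}-1)$. Hence $q(t_k)\ge0$, with equality if $t_k>1/2$.

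**Step 1: Upper bound.** By the minimax theorem, it suffices to find, for each distribution of pairs $(a,G)$ with $|G|\le k-1$, a lottery $p$ with $\mathbb E\,\Delta(p;a,G)\le\epsilon_k$.

Choose $\lambda>0$ and $\mu\ge0$ with

$$\lambda+m\mu=1,\qquad\frac\mu\lambda=\frac{2t_k-1}{m-1+3t_k}.$$

Then $\lambda\ge2\mu$, because $t_k\le m+1$. Also $\mu\,q(t_k)=0$. Let $p$ be any lottery with

$$p(\theta)\ge\lambda\Pr(a=\theta)+\mu\Pr(\theta\in G\setminus\{a\})\quad\text{for all }\theta.$$

One exists because the right-hand sides sum to at most $1$.

Fix $i$. Let $(Z,g)$ be as in B.1, let $(Z',g')$ be an independent copy, and put $t=\mathbb EZ$. Keeping only the mass that each group contributes to its own winner gives

$$\mathbb E[(1+Z)F(g)]\ge\mathbb E\big[(1+Z)\big(\lambda Z'+\mu(1-Z')\big)\chi(g',g)\big].$$

For $(Z,Z')=(1,1),(1,0),(0,1),(0,0)$, the coefficient of $\chi$ is $2\lambda,\ 2\mu,\ \lambda,\ \mu$, respectively. Lower the third coefficient to $2\mu$. The coefficient is now symmetric in the two copies. Since $\chi(g',g)+\chi(g,g')=1$, we may then replace $\chi$ by $1/2$. By (1),

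$$\mathbb E\Delta_i\le f(t):=t-\lambda t^2-2\mu t(1-t)-\tfrac\mu2(1-t)^2=t(1-t)+\mu\,q(t).$$

The derivative $f'(t)=\lambda(1-2t)+\mu(m-1+3t)$ vanishes at $t_k$, and $f''=3\mu-2\lambda<0$. So $f(t)\le f(t_k)=\epsilon_k$. Now average over $i$.

**Step 2: Lower bound.** Let $k\ge3$ and $t=t_k$. Take $N$ independent blocks, each consisting of a *leader* and $m$ spoilers. With probability $t$, the leader's cost is uniform in $[0,1]$. Otherwise one uniformly chosen spoiler is *fast*, with cost uniform in $[-1,0]$. All remaining costs exceed $1$.

Given $p$, choose a block $G$ with $p(G)\le1/N$, and let $a$ be its leader.

If $\theta$ leads another block, then $a$ wins $G\cup\{\theta\}$ with probability $t(1-t)+t^2/2$, and $\theta$ wins with probability $t^2/2$. So $\Delta(\theta;a,G)=t(1-t)$.

If $\theta$ is a spoiler of another block, it is fast with probability $s=(1-t)/m$. So

$$\Delta(\theta;a,G)=t(1-s)-s\,\frac{1+t}2=t(1-t)+\frac{q(t)}m\ge t(1-t).$$

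For $\theta\in G$ we use $\Delta\ge-1$. Therefore $\operatorname{gap}_k(p)\ge\epsilon_k-2/N$, and $N$ is arbitrary. ∎

## Appendix C: Guarantees for Quad-Race

### C.1 Polynomial Approximation

We first construct distributions that are also needed in Appendix D. For a distribution $\nu$ on $[0,1]$, let

$$\rho_j(\nu)=(j+1)\,\mathbb E_\nu(1-U)^j-1.$$

**Lemma C.1.** *For each even $d\ge2$ there is an atomless distribution $\sigma_d$ on $[0,1]$, symmetric about $1/2$, such that $\rho_j(\sigma_d)=0$ for $j<d$, $|\rho_j(\sigma_d)|\le12(2/3)^d$ for all $j$, and*

$$\frac1{7(d+1)^2}\le\mathbb E_{\sigma_d}\varphi-\frac14\le\frac1{32}.$$

*Proof.* For $\xi\in[0,\pi]$, let $s(\cos\xi)=\pm\operatorname{sign}\sin((d+1)\xi)$, with the sign fixed below. The function $s$ is even. The Fourier series of $\operatorname{sign}\sin((d+1)\xi)$ has no frequency below $d+1$, so $\int_{-1}^1s(x)x^l\,dx=0$ for $l<d$. Give $\sigma_d$ the density $1+s(4u-2)$ on $[1/4,3/4]$ and $1$ elsewhere. This proves the first claim.

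Integrating between sign changes and summing the Dirichlet kernel gives, for the right choice of sign,

$$\int_0^1x\,s(x)\,dx=\frac14\Big|1+2\sum_{l=1}^{d/2}(-1)^l\cos\frac{2\pi l}{d+1}+(-1)^{d/2}\Big|=\frac14\Big(\sec\frac\pi{d+1}-1\Big).$$

The quantity $\mathbb E_{\sigma_d}\varphi-1/4$ is one eighth of this. Its bounds follow from $\sec z\ge1+z^2/2$ and $\sec(\pi/3)=2$.

On the complex disc $|v-1/2|\le3/8$ we have $|(j+1)v^j|\le(j+1)(7/8)^j\le8$. By Cauchy's estimate, the Taylor terms of $(j+1)v^j$ at $1/2$ of order at least $d$ total at most $8\sum_{l\ge d}(2/3)^l=24(2/3)^d$ on $[1/4,3/4]$. The lower terms contribute nothing to $\rho_j$, and the interval has length $1/2$. ∎

*Proof of Lemma 4.2.* The $(r+1)$-st derivative of $\sqrt y$ has sign $(-1)^r$. The node polynomial in the Hermite remainder formula is a square if $r$ is odd, and $(y-1)$ times a square if $r$ is even. In both cases $\sqrt y\le H(y)$ on $(0,1]$, and by continuity also at $0$. Since $\varphi=(x+|x|)/2$, we get $h_w\ge\varphi$, with equality at the nodes.

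Any polynomial $h\ge\varphi$ of degree less than $w$ satisfies $\int_0^1h=\mathbb E_{\nu_w}h\ge\gamma_w$, with equality for $h_w$. In particular, $\gamma_w$ is nonincreasing in $w$.

To bound $\Lambda_w$, expand $h_w$ in shifted Legendre polynomials of $1-u$. These are bounded by $1$ on $[0,1]$, and $\int|h_w|\le1/2$, so the $l$-th coefficient is at most $(2l+1)/2$ in absolute value. The absolute monomial coefficients of the $l$-th polynomial sum to $\sum_j\binom lj\binom{l+j}j\le6^l$. Hence $\Lambda_w\le w^26^w$.

For the lower bound on $\gamma_w$, take the even $d\in\{w,w+1\}$. Lemma C.1 gives $\gamma_w=\mathbb E_{\sigma_d}h_w\ge1/4+1/(7(w+2)^2)$.

For the upper bound, use the Fejér–Korovkin kernel $J(\tau)\propto\big|\sum_{l=1}^w\sin(\frac{l\pi}{w+1})e^{\mathrm il\tau}\big|^2$. It is even and nonnegative, and has degree $w-1$. Normalized by $\int_{-\pi}^\pi J(\tau)\cos\tau\,d\tau=1$, it has integral $\sec\frac\pi{w+1}$. The formula

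$$Q(\cos\xi)=\int_{-\pi}^\pi J(\tau)\,|\cos(\xi-\tau)|\,d\tau$$

defines a polynomial $Q$ of degree less than $w$, and the triangle inequality gives $Q(x)\ge|x|$. Using the majorant $(x+Q(x))/2$,

$$\gamma_w-\frac14\le\frac14\int_{-1}^1(Q(x)-|x|)\,dx\le\frac14\int_0^\pi\big(Q(\cos\xi)-|\cos\xi|\big)d\xi=\frac12\Big(\sec\frac\pi{w+1}-1\Big).\qquad∎$$

### C.2 Proof of Theorem 5.2

Let $R(p,a)=\mathbb E\,h_w(U(p,a))$ and $\bar R(a)=\frac1B\sum_bR(p_b,a)$. Since $\Delta$ is linear in $p$, Lemmas 4.1(a) and 4.2 give

$$\Delta(\bar p;a,G)\le\bar R(a)\quad\text{for all }G\text{ and all }a\in G.\tag{2}$$

For every $a$, let $g_b(a)\in[0,1]$ be the gain in step 4 with $a$ in place of $a_b$. Given the past, the vector $g_b$ is independent of $a_b$. By Lemma 4.1(c) and (b),

$$\mathbb E[g_b(a)\mid\text{past}]=\frac12+\frac{R(p_b,a)-\beta_0}{2\Lambda_w},\qquad\mathbb E[g_b(a_b)\mid\text{past}]=\frac12+\frac{\gamma_w-\beta_0}{2\Lambda_w}.$$

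Against any nonoblivious adversary with gains in $[0,1]$, Exp3.P satisfies

$$\max_a\sum_b\big(g_b(a)-g_b(a_b)\big)\le5.15\sqrt{Bn\ln(2n/\delta)}$$

with probability at least $1-\delta/2$ (Bubeck and Cesa-Bianchi 2012, Theorem 3.2). The summands lie in $[-1,1]$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/2$, the sum of their conditional means exceeds their sum by at most $\sqrt{2B\ln(2n/\delta)}$ for every $a$. On both events,

$$\max_a\bar R(a)\le\gamma_w+13\Lambda_w\sqrt{n\ln(2n/\delta)/B}\le\gamma_w+\eta.\tag{3}$$

Combine (2) and (3). ∎

### C.3 Proof of Corollary 5.3

The function $\bar R$ is defined on all of $\Theta$, and (2) holds there. With probability at least $1-\delta$, (3) holds on the sample. We compress $\bar R$, adapting the sparsification argument of Charikar, Ramakrishnan, and Wang (2026).

For a tuple $z=(\theta_1,\dots,\theta_{w-1})$, define

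$$R_z(a)=\beta_0+\sum_{j\ge1}\beta_j\,\mathbb E_iY(a;\theta_1,\dots,\theta_j).$$

By Lemma 4.1(c), $\bar R=\mathbb E_zR_z$ for $z\sim\frac1B\sum_bp_b^{\otimes(w-1)}$. Draw $L=\lceil2\Lambda_w^2/\eta^2\rceil$ such tuples independently, and let $\hat R$ be the average of their functions $R_z$.

Fix $i$ and $j$, and attach tie-breakers as in B.1. Whether $a$ wins is decided by comparing $(c(i,a),V)$ with the minimum of the tuple's first $j$ pairs. These minima are i.i.d. across tuples and do not depend on $a$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), their empirical distribution function has uniform error above $x$ with probability at most $2e^{-2Lx^2}$. Its expected uniform error is therefore at most $\sqrt{\pi/(2L)}$. Averaging over the tie-breakers and $i$, and summing over $j$, gives

$$\mathbb E\sup_{a\in\Theta}|\hat R(a)-\bar R(a)|\le\Lambda_w\sqrt{\pi/(2L)}\le\eta.$$

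So some sequence of $D$ sample points determines a function $\hat R$ that is uniformly within $\eta$ of $\bar R$.

Let $E=\{a:\hat R(a)>\gamma_w+2\eta\}$. By (3), $E$ contains no sample point. Outside $E$ we have $\bar R\le\gamma_w+3\eta$. For each fixed sequence of $D$ indices, the probability that its set $E$ has measure above $\alpha$ and misses all other sample points is at most $(1-\alpha)^{n-D}$. A union bound over the $n^D$ sequences finishes the proof. ∎

### C.4 Reusing Instances

Let $j=\lceil2/\eta\rceil$. In round $b$, run duels on a single instance between $a_b$ and each of $j$ independent draws from $p_b$. Duels between copies of $a_b$ are decided by the tie-breakers of B.1. Use the gain $\varphi(K/j)$, where $K$ is the number of duels lost.

Given the rank $u$, the number $K$ is binomial with parameters $j$ and $u$. The mean gain $h(u)$ is therefore at least $\varphi(u)$, by convexity. For uniform $u$, the number $K$ is uniform on $\{0,\dots,j\}$, so $\int_0^1h\le1/4+1/j$. The argument of C.2, with $h$ in place of $h_w$, gives $\operatorname{gap}_\infty\le1/4+\eta$ after $O(\eta^{-2}n\log(n/\delta))$ rounds of $j$ duels.

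## Appendix D: Lower Bounds on the Budget

**Lemma D.1.** *Let $\nu$ be a distribution on $[0,1]$ that is symmetric about $1/2$ and has no atom there. Suppose that $\mathbb E_\nu\varphi\le7/24$ and $\rho:=\max_{j<w}|\rho_j(\nu)|\le1/2$. If $B\le N^2/w^2$ and $100\rho^2B\le N$, then every configurator of width $w$ and budget $B$ has a problem with $4N$ configurations on which $\operatorname{gap}_5(p)\ge\mathbb E_\nu\varphi-6/N$ with probability at least $1/2$.*

*Proof.* There are $N$ leaders and $N$ triples of spoilers. In an *active* triple, one uniformly chosen member is fast, with cost uniform in $[-1,0]$. All other spoilers have independent costs uniform in $[2,3]$. We compare three kinds of problem.

- Under $P_0$, the leaders have uniform costs in $[0,1]$ and each triple is active with probability $1/2$, all independently.
- Under $P_a$, the only change is that leader $a$ has cost $U\sim\nu$.
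- Under $P_{a,T}$, in addition, the triple $T$ is active exactly when $U>1/2$.

We use the same symbols for the resulting laws of the transcript and output.

**Step 1: The planted group defeats lotteries that avoid it.** Under $P_{a,T}$, let $G=\{a\}\cup T$. For another leader $\theta$,

$$\Delta(\theta;a,G)=\mathbb E[(1-2U)\mathbf 1\{U<1/2\}]=\mathbb E_\nu\varphi.$$

For a spoiler $\theta\notin T$, we have $\Delta(\theta;a,G)=\frac12\cdot\frac56-\frac16\cdot\frac34=\frac7{24}$. For $\theta\in G$, we have $\Delta(\theta;a,G)\ge0$. So $p(G)\le20/N$ implies $\operatorname{gap}_5(p)\ge\mathbb E_\nu\varphi-6/N$.

**Step 2: $P_a$ is close to $P_0$.** Consider a race that contains $a$ and $j$ other leaders. If $j=0$, or if a spoiler in the race is fast, the winner has the same law under both problems. Otherwise $a$ wins with probability $q=1/(j+1)$ under $P_0$ and $q'=q(1+\rho_j(\nu))$ under $P_a$. The other leaders share the rest equally. The Kullback–Leibler divergence for this race is thus at most

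$$\frac{(q-q')^2}{q'(1-q')}\le\frac{8\rho^2}{j+1}.$$

Summing over the $j+1$ leaders in the race and applying the chain rule gives $\sum_a\mathrm{KL}(P_0\|P_a)\le8\rho^2B$. By the inequalities of Pinsker and Jensen, the total variation distance averaged over $a$ is at most $2\rho\sqrt{B/N}\le1/5$.

**Step 3: The group is not found.** Let $\mathcal E_{a,T}$ be the event that no race contains both $a$ and a member of $T$, and that $p(\{a\}\cup T)\le20/N$. Each race allowed by this event has the same law under $P_a$ and $P_{a,T}$. Hence $P_{a,T}(\mathcal E_{a,T})=P_a(\mathcal E_{a,T})$.

Choose $(a,T)$ uniformly, independently of a run under $P_0$. A race contains at most $w^2/4$ leader–spoiler pairs, so the first condition fails with probability at most $Bw^2/(4N^2)\le1/4$. The mean of $p(\{a\}\cup T)$ is $1/N$, so the second fails with probability at most $1/20$. By Step 2, some pair $(a,T)$ has

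$$P_{a,T}(\mathcal E_{a,T})\ge1-\tfrac14-\tfrac1{20}-\tfrac15=\tfrac12.\qquad∎$$

*Proof of Theorem 5.4.* **(a)** Apply Lemma D.1 to $\nu_w$. Here $\rho=0$ and $\gamma_w\le\gamma_3<7/24$.

**(b)** Let $d$ be the largest even number with $1/(7(d+1)^2)\ge2\eta$. For small $\eta$ we have $d\ge8$ and $d=\Theta(\eta^{-1/2})$. Apply Lemma D.1 to $\sigma_d$, for which $\rho\le12(2/3)^d\le1/2$. The condition $100\rho^2B\le N$ holds whenever $B\le(9/4)^dn/57600$. The resulting gap is at least $1/4+2\eta-24/n>1/4+\eta$.

**(c)** Take points $z_0=0$, $z_1=\tau<1/2$, and fixed distinct $z_2,\dots,z_{w+1}\in[1/2,1]$. The divided-difference weights $\omega_l=\prod_{l'\ne l}(z_{l'}-z_l)^{-1}$ satisfy $\sum_l\omega_lz_l^j=0$ for $0\le j\le w$. Their normalized positive and negative parts are therefore distributions $\pi_+$ and $\pi_-$ with the same first $w$ moments.

We have $\omega_0>0>\omega_1$. As $\tau\to0$, $\omega_0\to\infty$ while the weights with $l\ge2$ stay bounded. Choose $\tau$ so that $\pi_+(\{0\})\ge1-\eta/3$. Then choose $m\ge3/\eta$ with $(1-\tau)^m\le\eta/3$, and put $k=m+2$.

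Take $N\ge3/\eta$ leaders and $m$ spoilers. A hidden leader $a$ has cost $U\sim\nu_w$, and the other leaders have independent uniform costs. Draw $z$ from $\pi_+$ if $U<1/2$ and from $\pi_-$ otherwise. Given $z$, each spoiler independently precedes all leaders with probability $z$, and otherwise follows them all. Ties among spoilers are broken in a fixed order.

Since the moments match, the states of any $w$ spoilers are jointly independent of $U$. Since $\nu_w$ is exact up to degree $w-1$, the best of any $w$ or fewer leaders is uniformly distributed among them. So the law of the output does not depend on $a$. For some $a$, therefore, $p(a)\le2/N$ with probability at least $1/2$.

Let $G$ consist of $a$ and all the spoilers. The event that $a$ wins $G$ differs from $\{U<1/2\}$ with probability at most $\eta/3$. Thus $\Delta(\theta;a,G)\ge\gamma_w-\eta/3$ for every other leader $\theta$. By the fixed order, a spoiler $\theta$ other than the first $m_0$ wins only if it is fast and those $m_0$ are not, which need not be rare for small $m_0$. We therefore let the fixed order be drawn uniformly at random with each instance. This changes none of the statements above, and makes each spoiler's share at most $1/m$. Then $\Delta(\theta;a,G)\ge1/2-\eta/3-1/m$ for every spoiler $\theta$. Altogether,

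$$\Delta(p;a,G)\ge\gamma_w-\eta/3-1/m-1/N\ge\gamma_w-\eta.\qquad∎$$

## Appendix E: Proof of Theorem 5.5

We may assume $\eta\le1/10$. Put $\ell=\lceil1/\eta\rceil$.

We use the following theorem of Feldman et al. (2009). For every constant $\kappa>0$, there is a polynomial-time map from SAT formulas to lists of labeled examples $(x,y)\in\{0,1\}^d\times\{0,1\}$ with two properties. If the formula is satisfiable, some monomial agrees with at least a $1-\kappa$ fraction of the list. If not, every monomial agrees with at most a $1/2+\kappa$ fraction. The second property includes the two constant functions; Feldman et al. (2012) obtain it even for all halfspaces.

After appending the complement of each coordinate, every monomial has the form $f_I(x)=\mathbf 1\{x_e=0\text{ for all }e\in I\}$. We need a version in which no monomial has a large *negative* advantage.

**Lemma E.1.** *A SAT formula can be mapped in polynomial time to explicit distributions $D_0,D_1$ on binary strings such that $\operatorname{adv}(I)=\mathbb E_{D_1}f_I-\mathbb E_{D_0}f_I$ has these properties:*

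1. *$\operatorname{adv}(I)\ge-\eta$ for all $I$.*
2. *If the formula is unsatisfiable, $\operatorname{adv}(I)\le\eta$ for all $I$.*
3. *If it is satisfiable, $\operatorname{adv}(I)\ge1-\eta$ for some $I$.*

*Proof.* Take $\kappa=\eta/(4\ell)$. If the fraction of positive labels is not within $\kappa$ of $1/2$, the formula must be satisfiable, and we substitute a fixed balanced list that a monomial fits exactly.

Let $A_y(I)$ be the mean of $f_I$ on the examples with label $y$. The agreement of $f_I$ is within $\kappa$ of $(1+A_1(I)-A_0(I))/2$. So $A_1-A_0\le4\kappa$ for all $I$ in the unsatisfiable case, and $A_1-A_0\ge1-4\kappa$ for some $I$ in the satisfiable case.

Let $D_1$ concatenate $\ell$ independent positive examples. Let $D_0$ do the same, except that one uniformly chosen block holds a negative example. For $I=(I_1,\dots,I_\ell)$,

$$\operatorname{adv}(I)=\frac1\ell\sum_{l}\big(A_1(I_l)-A_0(I_l)\big)\prod_{l'\ne l}A_1(I_{l'}).$$

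Property 2 is immediate. Property 3 follows from $(1-4\kappa)^\ell\ge1-\eta$. For property 1, use $A_0\le1$ and note that $\sum_l(1-A_1(I_l))\prod_{l'\ne l}A_1(I_{l'})\le1$, since it is the probability that exactly one of $\ell$ independent events fails. ∎

**Step 1: Construction.** Suppose that we are given a bounded number of formulas, exactly one of which is satisfiable. Create one leader $a$ for each formula, with distributions $D_0^a,D_1^a$ from Lemma E.1. Create a spoiler $(a,e,l)$ for each coordinate $e$ of these distributions and each $l\le\ell$.

An instance draws a uniform index $l_0\le\ell$. Independently for each $a$, it also draws a fair bit $y_a$ and a string $x^a\sim D^a_{y_a}$. The cost of $a$ is uniform in $[0,1/2]$ if $y_a=1$ and uniform in $[1/2,1]$ otherwise. Spoiler $(a,e,l)$ is fast, preceding all leaders, if $l=l_0$ and $x^a_e=1$. Otherwise it follows all leaders. Ties among spoilers are broken in a fixed order.

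Only the order of the costs matters, and the number of leaders is bounded. So $\mathcal P$ can be listed in polynomial time. Let $a^*$ be the leader of the satisfiable formula.

**Step 2: The promise holds for $a^*$.** In a group containing $a^*$, each spoiler wins with probability at most $1/\ell\le\eta$.

Let $a$ be another leader in the group. Condition on $l_0$ and on the bits and strings of all leaders except $a$ and $a^*$. The event that none of $a$'s spoilers in the group is fast is a monomial in $x^a$. Let $M_y$ be its probability given $y_a=y$, and define $M^*_y$ likewise for $a^*$.

The cases $y_a=y_{a^*}$ contribute equally to the two leaders' shares. The other two cases mirror each other. So for some $\zeta\in[0,1]$, the conditional lead of $a$ over $a^*$ is

$$\frac\zeta4\big(M_1M_0^*-M_0M_1^*\big)=\frac\zeta4\big((M_1-M_0)M_0^*-M_0(M_1^*-M_0^*)\big)\le\frac\eta2,$$

by properties 2 and 1. Thus $\operatorname{gap}_\infty(a^*)\le\eta$.

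**Step 3: A good lottery reveals $a^*$.** Take $I$ from property 3, and let $G=\{a^*\}\cup\{(a^*,e,l):e\in I,\ l\le\ell\}$. For every other leader $\theta$,

$$\Delta(\theta;a^*,G)=\mathbb E\big[f_I(x^{a^*})\,(1-2c(i,a^*))\big]=\frac{\operatorname{adv}(I)}4\ge\frac{1-\eta}4.$$

For every spoiler $\theta$, we have $\Delta(\theta;a^*,G)\ge(1-\eta)/2-2/\ell\ge(1-\eta)/4$. Hence $\operatorname{gap}_\infty(p)\ge(1-p(a^*))(1-\eta)/4$. It follows that $\operatorname{gap}_\infty(p)\le1/4-\eta$ forces $p(a^*)\ge3\eta$.

**Step 4: Solving unique SAT.** Given a formula with exactly one satisfying assignment, fix its variables one at a time. Maintain a list of at most $1/(3\eta)$ distinct prefixes that contains the correct prefix. Extend each prefix in both ways. Exactly one of the resulting restricted formulas is satisfiable, so Steps 1–3 apply. Run the assumed algorithm and keep the prefixes whose leaders receive mass at least $3\eta$. This preserves the invariant. At the end, test the remaining assignments.

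On an unsatisfiable formula, we cut off each call at its time bound, and the final test rejects. We have distinguished uniquely satisfiable formulas from unsatisfiable ones in polynomial time. By Valiant and Vazirani (1986), this implies $\mathrm{NP}=\mathrm{RP}$.

If the assumed algorithm is randomized and succeeds with probability $2/3$, repeat each call and keep the prefixes that pass in a majority of the runs. This at most doubles the list size and gives the same conclusion. ∎
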